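# Generic identification of sparse effects with unidentified loadings: From one half to two thirds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $p$ exposures share $q$ unmeasured confounders, the synthetic instrument of Tang, Kong and Wang identifies almost every causal effect with $s<p-q$ nonzero entries, provided that the exposures alone determine the factor loadings. For loadings in general position, this is guaranteed only when $q<p/2$. We determine how far the requirement can be dropped in the linear model with uncorrelated exposure errors. For $s\ge1$, the effect is identified for all loadings in general position and almost all outcome coefficients if and only if $s<\min(p-q,\,2p-3q-1)$. The Hilbert matrix is an extremal loading matrix. In the Gaussian model with fixed $p$, the same threshold governs estimation, when risk is maximized over a compact set of such loadings and averaged over outcome coefficients. Below the threshold, a joint $\ell_0$-constrained fit is root-$n$ consistent. At or above it, no estimator is consistent over all such sets. Two-stage estimators that build the instrument from the exposures alone fail in this sense as soon as $q\ge p/2$.

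## 1 Introduction

Methods for multiple exposures with a shared unmeasured confounder usually work in two steps. They first learn the confounding structure from the exposures, and only then look at the outcome. This requires the exposures to determine the confounding structure by themselves. If only a few exposures affect the outcome, however, then the outcome also carries information about that structure. We ask how much.

Consider exposures $X\in\mathbb R^p$, an outcome $Y$, and an unmeasured confounder $U\in\mathbb R^q$ satisfying

$$X=\Lambda U+\epsilon_x,\tag{1}$$

$$Y=X^\top\beta+g(U)+\epsilon_y,\tag{2}$$

where $D=\operatorname{Cov}(\epsilon_x)$ is diagonal and $g$ is unknown. Write $s=\|\beta\|_0$ and $\gamma=\mathbb E\{Ug(U)\}$. Suppose that the loadings are in general position, meaning that any $q$ rows of $\Lambda$ are linearly independent.

Tang, Kong and Wang (2023) show that, under a plurality condition, $\beta$ is identified when $s<p-q$. Their theorem assumes that $\operatorname{Cov}(X)$ determines $\Lambda$ up to rotation, which they verify for $p\ge2q+1$. We remove this assumption and make three contributions.

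First, we find what it costs to leave the loadings unidentified. Let $d$ be the dimension of the set of factor decompositions of $\operatorname{Cov}(X)$. If $s+q+d<p$, then every $\beta$ satisfying the plurality condition is identified for almost every $\gamma$. For $s\ge1$, the inequality cannot be weakened at any $d$-dimensional smooth point of that set.

Second, we prove that $d\le(2q+1-p)_+$ for all loadings in general position, and we construct an example attaining this bound. Hence, for $s\ge1$, identification holds for all such loadings and almost all $(\beta,\gamma)$ if and only if

$$s<\min(p-q,\;2p-3q-1).\tag{3}$$

For very sparse effects, the number of confounders that can be handled rises from about $p/2$ to about $2p/3$, and no further.

Third, we show that (3) is also the exact threshold for estimation in the Gaussian model with fixed $p$. Here the risk is maximized over a compact set of loadings in general position and averaged over outcome coefficients. Below the threshold, we give a root-$n$ consistent estimator. It has to use the outcome in choosing the instrument: when $p\le2q$, no two-stage synthetic instrument estimator is consistent in this sense.

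These thresholds concern the worst case over loadings. Almost all loadings are identified from the exposures whenever $(p-q)^2>p+q$. In that range, our lower bounds remain valid even if the loadings are assumed to be identified.

### 1.1 Related works

The closest results are those of Tang, Kong and Wang (2023) and Miao et al. (2023). The latter require $s\le(p-q)/2$, and they too assume that the exposure model is identified up to a transformation of the confounder. Methods based on dense confounding (Ćevid et al., 2020; Wang and Shah, 2025) address a different regime, in which $p$ diverges.

In factor analysis, Anderson and Rubin (1956) give a sufficient condition for identification, which for loadings in general position reads $p\ge2q+1$. Bekker and ten Berge (1997) prove that almost every $(\Lambda,D)$ is identified up to rotation when $(p-q)^2>p+q$. Wilson and Worcester (1939) exhibit distinct solutions for $(p,q)=(6,3)$. Generic dimensions are computed by Drton et al. (2007), and Sturma et al. (2025) treat generic sparse loadings.

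Graphical criteria identify direct effects in latent factor models when the graph is known (Barber et al., 2022; Hochsprung et al., 2026). Asiaee et al. (2026) use a dimension count to study sparsest representations under sparse confounding. In these works all parameters are generic. We also count dimensions, but our loadings are arbitrary subject to general position, so we need a bound on $d$ that holds for every such matrix.

Two of our ingredients are classical. The extremal example uses the Loewner matrix of a rational function (Löwner, 1934; Donoghue, 1974). The tangent space bound in Lemma S.3(a) is Castelnuovo's count of the conditions that points in general position impose on quadrics (Griffiths and Harris, 1978).

### 1.2 Outline of this paper

Section 2 gives the setting and a small example. Section 3 contains the identification results and the extremal construction. Section 4 presents the estimator, the lower bounds, and an extension to several outcomes. Section 5 discusses limitations. All proofs are in the supplementary material, which follows the references.

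## 2 Framework, notation, and identifiability

### 2.1 The model

We observe $n$ independent copies of $(X,Y)$ from (1)–(2), with $1\le q<p$. The variables $U,\epsilon_x,\epsilon_y$ are independent. They and $g(U)$ are centered with finite variances, $\operatorname{Cov}(U)=I_q$, and $D$ is diagonal and positive definite. Then

$$\Sigma:=\operatorname{Cov}(X)=\Lambda\Lambda^\top+D,\qquad c:=\operatorname{Cov}(X,Y)=\Sigma\beta+\Lambda\gamma=D\beta+\Lambda\eta,\tag{4}$$

where $\eta=\Lambda^\top\beta+\gamma$. Let $v=\operatorname{Var}(Y)$. In the *Gaussian submodel*, $U,\epsilon_x,\epsilon_y$ are normal, $g(U)=U^\top\gamma$, and $\sigma^2=\operatorname{Var}(\epsilon_y)>0$.

We keep the numbering of Tang, Kong and Wang for the following conditions.

- **A1** (Invertibility) Any $q$ rows of $\Lambda$ are linearly independent.
- **A2** (Identified loadings) $\Sigma$ determines $\Lambda\Lambda^\top$.
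- **A3** (Sparsity) $s<p-q$.
- **A4** (Plurality) No vector in $\beta+\operatorname{col}(D^{-1}\Lambda)$, other than $\beta$, has fewer than $p-q$ nonzero entries.

They state A1 for $\Sigma^{-1}\Lambda=D^{-1}\Lambda(I_q+\Lambda^\top D^{-1}\Lambda)^{-1}$, which is equivalent. They state A4 as a vote in which no false candidate receives more than $q$ votes. A candidate with $z$ zero entries receives $\binom zq$ votes, so the two forms agree. For each support, A4 holds for almost every $\beta$ (Lemma S.4).

We assume A1 throughout and drop A2. The next definition measures how badly A2 fails.

**Definition 1** (Indeterminacy). Let

$$\mathcal D(\Sigma)=\{D'\text{ diagonal}:\ D'\succeq0,\ \Sigma-D'\succeq0,\ \operatorname{rank}(\Sigma-D')\le q\}.$$

The *indeterminacy* $d$ is the dimension of this semialgebraic set. The pair $(\Lambda,D)$ is *regular* if $\mathcal D(\Sigma)$ contains a smooth $d$-dimensional manifold through $D$.

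Condition A2 says that $\mathcal D(\Sigma)=\{D\}$. Whenever $d=0$, the pair is regular.

We call $\beta$ *identifiable at level $k$* if every model (1)–(2) with at most $k$ nonzero effects and the same $(\Sigma,c)$ has the same $\beta$. The competing models need not satisfy A1 or A4. Our negative results hold in a stronger sense: they exhibit two Gaussian models that both satisfy A1 and give the same distribution of $(X,Y)$.

### 2.2 Identifiability of the causal effect $\beta$

Take $p=6$, $q=3$, and $\Lambda_{j\ell}=1/(j+\ell-1)$. We will see that there is a curve of pairs $(\Lambda_\tau,D_\tau)$ with the same $\Sigma$, and that any two of the loading spaces together span $\mathbb R^6$.

A synthetic instrument is a combination $a^\top X$ with $a^\top\Lambda=0$. In this example, no nonzero combination is a synthetic instrument for two different values of $\tau$. The distribution of Gaussian exposures therefore does not tell us which instruments to use.

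The outcome supplies the six equations

$$c=\Sigma\beta+\Lambda_\tau\gamma.$$

For a given support of size $s$, these involve $s+3+1$ unknowns. When $s=1$, one equation is left over, and we may hope to recover both $\tau$ and $\beta$. When $s=2$, none is left over, although A3 still holds. The next section shows that this count is exact.

## 3 Identifying causal effects without identified loadings

### 3.1 The cost of indeterminacy

**Theorem 1.** *Suppose that A1 holds.*

1. *Let $s\le k<p-q-d$. For every $\beta$ with $s$ nonzero entries that satisfies A4, and for almost every $\gamma$, the effect $\beta$ is identifiable at level $k$. So are $D$ and $\Lambda\Lambda^\top$.*

2. *Suppose that $(\Lambda,D)$ is regular. Consider the Gaussian submodel with any $\sigma^2>0$ and a support $S$ of size $s$, where $1\le s<p$.*

   *(a) If $s>p-q-d$, then for every $\beta$ with support $S$ and almost every $\gamma$, a model with the same support and a different effect gives the same distribution.*

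   *(b) If $s=p-q-d$, then for all $(\beta_S,\gamma)$ in a nonempty open set, a model with a different effect, having at most $s$ nonzero entries, gives the same distribution.*

Each dimension of indeterminacy thus costs one unit of sparsity, exactly as one more confounder would.

The reason for part 1 is that under A1, every rival loading space spans $\mathbb R^p$ together with $\operatorname{col}\Lambda$. A given rival can then reproduce $c$ with $k$ effects only if $\gamma$ satisfies at least $p-q-k$ independent linear equations. A family of rivals with fewer than $p-q-k$ parameters misses almost every $\gamma$.

**Remark 1.** The exceptional set of $\gamma$ cannot be removed. If $\Lambda'$ is a rival loading matrix, then for any $\beta,\beta'$ the spanning property gives $\gamma,\gamma'$ with $\Sigma\beta+\Lambda\gamma=\Sigma\beta'+\Lambda'\gamma'$.

**Remark 2.** Theorem 1 also goes beyond A2 for typical loadings. The pairs $(\Lambda\Lambda^\top,D)$ form a set of dimension $N=p(q+1)-\binom q2$, and their sums form a set of dimension $\min\{N,\binom{p+1}2\}$ (Drton et al., 2007, Theorem 2). By the fibre dimension and constant rank theorems, almost every $(\Lambda,D)$ is regular with

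$$d=\Big\{p-\tbinom{p-q+1}2\Big\}_+ .$$

With seven exposures and four confounders, for example, A2 fails almost everywhere. Nevertheless, a single causal exposure and its effect are identified almost everywhere.

### 3.2 The worst-case loadings

**Theorem 2.** *Under A1, $d\le(2q+1-p)_+$. For all $1\le q<p$ and every $D$, the Hilbert loadings*

$$\Lambda_{j\ell}=\frac1{j+\ell-1},\qquad 1\le j\le p,\quad1\le\ell\le q,\tag{5}$$

*satisfy A1 and give a regular pair with $d=(2q+1-p)_+$.*

The upper bound covers all of $\mathcal D(\Sigma)$, including decompositions that are far from the true one or that violate A1.

In the example, the off-diagonal entries of $\Sigma$ are divided differences of a rational function of degree $q$ at $p$ points. Such a function has $2q+1$ parameters, so fixing its $p$ values leaves $2q+1-p$ of them free. Moving them changes only the diagonal of $\Lambda\Lambda^\top$.

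Define

$$\kappa(p,q)=p-q-(2q+1-p)_+=\min(p-q,\;2p-3q-1).$$

Theorems 1 and 2, with the fact that A4 holds almost everywhere, give the following.

**Corollary 1.** *For $1\le k<p$, the following statements are equivalent.*

1. *For every $(\Lambda,D)$ satisfying A1 and every support $S$ of size $k$, the effect is identifiable at level $k$ for almost every $(\beta_S,\gamma)$.*
2. *$k<\kappa(p,q)$.*

Table 1 compares this with the guarantee obtained by first identifying the loadings.

*Table 1. Largest $s$ for which identification is guaranteed under A1, for almost all outcome coefficients, when $p=100$.*

| $q$ | 49 | 50 | 55 | 60 | 65 | 66 |
|---|---|---|---|---|---|---|
| Tang, Kong and Wang, Proposition 1 and Theorem 1 | 50 | none | none | none | none | none |
| This paper, $\kappa(p,q)-1$ | 50 | 48 | 33 | 18 | 3 | 0 |

**Remark 3.** An upper bound $\bar q\ge q$ suffices for identification. If $s\le k<\kappa(p,\bar q)$, the conclusion of Theorem 1(1) also holds against competing models that satisfy A1 with up to $\bar q$ confounders. See Section S.3.2.

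## 4 Estimation via a joint regularized fit

### 4.1 Estimation

Let $\widehat\Sigma,\widehat c,\widehat v$ be the sample second moments. We fit both equations in (4) at once, with $b$ in the role of $D\beta$:

$$\widehat Q=\min_{\Lambda',D',b,\eta'}\ \|\widehat\Sigma-\Lambda'\Lambda'^\top-D'\|^2+\|\widehat c-b-\Lambda'\eta'\|^2.\tag{6}$$

Here $\|\cdot\|$ is the Euclidean or Frobenius norm. The minimum is over $\Lambda'\in\mathbb R^{p\times q}$, diagonal $D'\succeq0$, and $(b,\eta')$ satisfying

$$\|b\|_0\le k,\qquad\|b\|^2+\|\eta'\|^2\le\widehat\rho:=1+(1+\operatorname{tr}\widehat\Sigma)\,\widehat v.$$

The norm bound ensures that a minimizer exists.

Without that bound, minimizing over $\eta'$ would turn the second term of (6) into the squared length of the part of $\widehat c-b$ orthogonal to $\operatorname{col}\Lambda'$. This is the moment condition of the synthetic instrument associated with $\Lambda'$. The program therefore chooses the instrument and the effect together.

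**Algorithm 1** (Joint synthetic instrument fit).

1. Compute a measurable global minimizer $(\widehat\Lambda,\widehat D,\widehat b,\widehat\eta)$ of (6).
2. Set $\widehat\beta=\widehat D^{+}\widehat b$, using the pseudoinverse, and $\widehat S=\{j:|\widehat\beta_j|>n^{-1/4}\}$.
3. Reject the hypothesis $s\le k$ if $\widehat Q>n^{-1/2}$.

The analyst need not know $s$, since one may take $k=\kappa(p,q)-1$.

### 4.2 Theoretical properties

In this section $p$, $q$ and $1\le k<p$ are fixed. Because of Remark 1, we average the risk over the outcome coefficients.

Let $\pi$ be any distribution under which $S$ is uniform among sets of size $k$ and, given $S$, the vector $(\beta_S,\gamma,\sigma^2)$ has a continuous positive density on $\mathbb R^k\times\mathbb R^q\times(0,\infty)$. In the Gaussian submodel, define

$$R_n(\widehat\beta;\Lambda,D,\delta)=\int\mathbb P_{\Lambda,D,\beta,\gamma,\sigma^2}\big(\|\widehat\beta-\beta\|>\delta\big)\,d\pi.$$

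**Theorem 3.** *Let $k<\kappa(p,q)$ and apply Algorithm 1.*

1. *Fix $(\Lambda,D)$ satisfying A1 and a support $S$. For almost every $(\beta_S,\gamma)$, the following hold whenever $(X,Y)$ has finite fourth moments.*

   *(a) If $|S|\le k$, then $\|\widehat\beta-\beta\|=O_p(n^{-1/2})$, $\mathbb P(\widehat S=S)\to1$, and the probability of rejection tends to zero.*

   *(b) If $|S|>k$, then the probability of rejection tends to one.*

2. *For every compact set $\mathcal C$ of pairs $(\Lambda,D)$ satisfying A1, and every $M_n\to\infty$,*

$$\sup_{(\Lambda,D)\in\mathcal C}R_n(\widehat\beta;\Lambda,D,M_n/\sqrt n)\to0.$$

For the lower bounds, let $\mathbf X$ and $\mathbf Y$ be the data matrices. A *two-stage estimator* first computes, from $\mathbf X$ alone and in any manner, a $p\times(p-q)$ matrix $\widehat B$ with orthonormal columns. It then minimizes $\|\mathbf Y-P\mathbf X\beta\|^2$ over $\|\beta\|_0\le k$, where $P$ projects onto $\operatorname{col}(\mathbf X\widehat B)$. For given $q$ and $k$, the estimator of Tang, Kong and Wang has this form.

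**Theorem 4.** *Let $\mathcal N$ be any neighbourhood of the pair formed by (5) and $D=I_p$, or any dense subset of such a neighbourhood.*

1. *If $k\ge\kappa(p,q)$, there is $\delta>0$ such that, for every $n$ and every estimator,*

$$\sup_{(\Lambda,D)\in\mathcal N}R_n(\widehat\beta;\Lambda,D,\delta)\ge\delta.$$

2. *If $p\le2q$, then for every sequence of two-stage estimators there is $\delta>0$ such that*

$$\limsup_{n\to\infty}\ \sup_{(\Lambda,D)\in\mathcal N}R_n(\widehat\beta;\Lambda,D,\delta)>0.$$

Since A1 is an open condition, $\mathcal N$ may be a compact set on which A1 holds. Theorems 3(2) and 4(1) therefore match exactly.

When $(p-q)^2>p+q$, the pairs satisfying A2 are dense, by the theorem of Bekker and ten Berge (1997). Both lower bounds then hold even if A2 is assumed. For example, take $p=100$ and $q=60$, where A1–A4 allow $s\le39$. Uniform consistency in the above sense is possible for $1\le k\le18$ and impossible for $k\ge19$. Two-stage estimators do not achieve it even for $k=1$.

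### 4.3 Extension to several outcomes

Suppose now that $Y_i=X^\top\beta_i+g_i(U)+\epsilon_i$ for $i=1,\dots,m$. The outcome errors are independent of $(U,\epsilon_x)$ and have an unknown positive definite covariance matrix. Let $\gamma_i=\mathbb E\{Ug_i(U)\}$. The level $k$ now bounds each $\|\beta_i\|_0$.

**Theorem 5.** *Suppose that A1 holds and $1\le k<p$.*

1. *If $d<m(p-q-k)$ and each $\beta_i$ satisfies $\|\beta_i\|_0\le k$ and A4, then all effects are identifiable at level $k$ for almost every $(\gamma_1,\dots,\gamma_m)$.*
2. *If $(\Lambda,D)$ is regular and $d\ge m(p-q-k)$, then for any supports of size $k$, identification fails on a nonempty open set of outcome coefficients in the Gaussian submodel.*

By Theorem 2, the threshold in Corollary 1 becomes

$$k<p-q\quad\text{and}\quad(m+2)q+mk+1<(m+1)p.$$

Thus $m$ outcomes replace the fraction $2/3$ by $(m+1)/(m+2)$. If $q+2\le p\le2q$, the full range $k<p-q$ is available for all loadings satisfying A1 exactly when $m\ge2q+2-p$.

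## 5 Discussion

An outcome with sparse effects acts as an additional measurement of the confounder. For almost all outcome coefficients, it can resolve an indeterminacy of dimension up to $p-q-s-1$. The Hilbert loadings have the largest indeterminacy that general position allows, and comparing the two numbers gives the threshold (3).

Our results have three limitations. The estimation theory is for fixed $p$, and we do not control how its constants depend on $p$ or on the conditioning of $\Lambda$. The program (6) is nonconvex, and we make no claim that it can be solved in polynomial time. Finally, the proofs use the diagonal form of $D$. We do not know the corresponding threshold for sparse or block-diagonal error covariances.

---

# Supplementary material

## Notation

Condition A1 is assumed throughout. Put

$$r=p-q,\qquad L=\Lambda\Lambda^\top,\qquad A=\Lambda(\Lambda^\top\Lambda)^{-1}.$$

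Let the columns of $B\in\mathbb R^{p\times r}$ be an orthonormal basis of $\ker\Lambda^\top$. Then $LA=\Lambda$ and $A\Lambda^\top=I_p-BB^\top$. Write $E_J$ for the space of vectors supported in $J$. For $\alpha\in\mathbb R^q$, define

$$K=\{\Delta\text{ real diagonal}:B^\top\Delta B=0\},\qquad G_\alpha(\Delta,b)=B^\top(b-\Delta A\alpha).$$

A *$k$-representation* of $c$ is a pair $(D',b)$ with $D'\in\mathcal D(\Sigma)$, $\|b\|_0\le k$, and $c-b\in\operatorname{col}(\Sigma-D')$.

Let $\Theta_\rho$ be the feasible set of (6) with $\rho$ in place of $\widehat\rho$. For $\theta=(\Lambda',D',b,\eta')$, put

$$\mu(\theta)=(\Lambda'\Lambda'^\top+D',\ b+\Lambda'\eta').$$

We use the following standard facts.

- A semialgebraic set of dimension $d$ contains a smooth $d$-dimensional manifold. Projections do not increase dimension. If a semialgebraic set maps into one of dimension $d$ by a projection whose fibres have dimension at most $e$, then it has dimension at most $d+e$ (Bochnak et al., 1998, Sections 2.8 and 9.3).
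- The image of a complex projective algebraic set under a regular map is Zariski closed (Shafarevich, 2013, Chapter 1, Section 5).

## S.1 Lemmas

**Lemma S.1.** *For $T\subset\{1,\dots,p\}$, over $\mathbb R$ or $\mathbb C$,*

$$\dim(\operatorname{col}\Lambda\cap E_T)=(|T|-r)_+,\qquad\dim\{x\in\ker L:x_T=0\}=(r-|T|)_+.$$

*Consequently, $\dim(\operatorname{col}\Lambda+E_T)=\min(p,q+|T|)$, and $B^\top$ has rank $\min(r,|T|)$ on $E_T$.*

**Lemma S.2** (Separation). *Let $u,w\in\mathbb C^p$ satisfy $(u_j,w_j)\ne(0,0)$ for every $j$, and suppose that*

$$\operatorname{rank}\{\operatorname{diag}(u)L-\operatorname{diag}(w)\}\le q.\tag{S1}$$

*Then $w=0$ or $\|w\|_0\ge2r$. Moreover, every $D'\in\mathcal D(\Sigma)\setminus\{D\}$ satisfies $\operatorname{col}\Lambda+\operatorname{col}(\Sigma-D')=\mathbb R^p$.*

**Lemma S.3** (Tangent directions).

*(a) Every nonzero $\Delta\in K$ has at least $2r$ nonzero entries, and $\dim K\le(2q+1-p)_+$.*

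*(b) For any subspace $K_0\subset K$ and any $J$, the map $G_\alpha$ has rank $\min(r,\dim K_0+|J|)$ on $K_0\times E_J$ for almost every $\alpha$.*

**Lemma S.4** (Uniqueness).

*(a) For each support $S$, A4 holds for almost every $\beta_S$.*

*(b) Let $k<r-d$ and let $\beta$ satisfy A4. For almost every $\gamma$, the only possible $k$-representation of $c=\Sigma\beta+\Lambda\gamma$ is $(D,D\beta)$. In particular, there is none if $\|\beta\|_0>k$.*

**Lemma S.5** (Deformation). *Let $(\Lambda,D)$ be regular. There is a smooth family $(\Lambda_\tau,D_\tau)$, indexed by a ball around $0$ in $\mathbb R^d$ and equal to $(\Lambda,D)$ at $\tau=0$, whose members satisfy A1 and have covariance $\Sigma$. The matrices $D_\tau$ are distinct and positive definite.*

*Let $\Psi(\tau,\beta,\gamma,\sigma^2)=(c,v)$ be the moments in the corresponding Gaussian submodel. For almost every $\gamma$, all $\beta$ and $\sigma^2>0$, and all $J$ with $|J|\ge r-d$, the derivative of $\Psi$ in $(\tau,\beta_J,\gamma,\sigma^2)$ at $\tau=0$ is onto $\mathbb R^{p+1}$.*

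**Lemma S.6** (Stability). *Let $\beta$ have support $S$ with $|S|\le k$. Suppose that*

*(i) $(D,D\beta)$ is the only $k$-representation of $c$, and*

*(ii) $G_\eta$ is injective on $K\times E_J$ whenever $|J|=k$.*

*For each $\rho$ there are $\varepsilon,C>0$ with the following property. If $\theta_i=(\Lambda_i,D_i,b_i,\eta_i)\in\Theta_\rho$ satisfy $\|\mu(\theta_i)-(\Sigma,c)\|\le\varepsilon$ for $i=1,2$, and $b_2\in E_S$, then*

$$\|D_1-D_2\|+\|b_1-b_2\|\le C\|\mu(\theta_1)-\mu(\theta_2)\|.$$

## S.2 Proofs of Lemmas

**Proof of Lemma S.1.** By A1, the matrix $\Lambda_{T^c}$ of rows outside $T$ has rank $\min(q,p-|T|)$. Since $\Lambda$ is injective, the first space is isomorphic to $\ker\Lambda_{T^c}$, and $\ker L=\ker\Lambda^\top$. The second space is therefore isomorphic to $\ker\Lambda_{T^c}^\top$. This gives both formulas. The consequences follow from the first formula and $\ker B^\top=\operatorname{col}\Lambda$. ∎

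**Proof of Lemma S.2.** Let $T$ be the support of $w$, and let $N$ be the kernel of the matrix in (S1). Then $\dim N\ge r$.

If $x\in N$ and $j\notin T$, then $u_j\ne0$, so $(Lx)_j=0$. Thus $L$ maps $N$ into $\operatorname{col}\Lambda\cap E_T$. If $x\in N$ and $Lx=0$, then $x_T=0$. Lemma S.1 now gives

$$r\le\dim N\le(|T|-r)_++(r-|T|)_+=\big||T|-r\big|.$$

Hence $|T|=0$ or $|T|\ge2r$.

For the last claim, take all $u_j=1$ and $\operatorname{diag}(w)=D'-D$. Then (S1) holds, so $|T|\ge2r$. Since $D'-D=L-(\Sigma-D')$, the space $\operatorname{col}\Lambda+\operatorname{col}(\Sigma-D')$ contains $\operatorname{col}\Lambda+E_T=\mathbb R^p$. ∎

**Proof of Lemma S.3.** (a) Let $T\ne\emptyset$ be the support of $\Delta$, and let $B_T$ consist of the rows of $B$ in $T$. Its column space has dimension $\min(r,|T|)$. The bilinear form defined by $\Delta$ is nondegenerate on $\mathbb R^T$ and vanishes on this space. Thus $\min(r,|T|)\le|T|/2$, which forces $|T|\ge2r$.

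An element of $K$ is therefore determined by any $(p-2r+1)_+=(2q+1-p)_+$ of its diagonal entries.

(b) If $|J|\ge r$, the claim follows from Lemma S.1. Otherwise, after passing to a subspace of $K_0$, it suffices to prove injectivity when $\dim K_0+|J|\le r$. The minors of $G_\alpha$ are polynomials in $\alpha$, so one value of $\alpha$ is enough.

By (a), no nonzero element of $K_0$ is supported in $J$. We can therefore choose $H\subset J^c$ with $|H|=\dim K_0$ such that elements of $K_0$ are determined by their entries in $H$. Let $1_H$ be the indicator vector of $H$, and take $\alpha=\Lambda^\top1_H$. Since $B^\top\Delta B=0$,

$$G_\alpha(\Delta,b)=B^\top\{b-\Delta(I_p-BB^\top)1_H\}=B^\top(b-\Delta1_H).$$

The vector $b-\Delta1_H$ is supported in $J\cup H$, which has at most $r$ elements. If $G_\alpha(\Delta,b)=0$, Lemma S.1 shows that this vector is zero. As $J$ and $H$ are disjoint, $b=0$ and $\Delta1_H=0$. Hence $\Delta=0$. ∎

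**Proof of Lemma S.4.** (a) Fix $J$ with $|J|=r-1$. Suppose that $\beta'\in E_J$ lies in $\beta+\operatorname{col}(D^{-1}\Lambda)$.

If $S\subset J$, then $D(\beta'-\beta)\in\operatorname{col}\Lambda\cap E_J=\{0\}$, so $\beta'=\beta$.

If $S\not\subset J$, then $D\beta\in\operatorname{col}\Lambda+E_J$. By Lemma S.1, this space contains no coordinate vector $e_j$ with $j\notin J$. Thus $\beta$ lies in a proper subspace of $E_S$. There are finitely many $J$, which proves (a).

(b) Fix $J$ with $|J|=k$. Put $W(D')=\operatorname{col}(\Sigma-D')+E_J$, and consider the semialgebraic set

$$Z_J=\{(D',\gamma):\ D'\in\mathcal D(\Sigma)\setminus\{D\},\ \Sigma\beta+\Lambda\gamma\in W(D')\}.$$

The quotient $\mathbb R^p/W(D')$ has dimension at least $r-k$. By Lemma S.2, the map $\gamma\mapsto\Lambda\gamma$ is onto this quotient. The fibre of $Z_J$ over $D'$ is therefore an affine space of codimension at least $r-k$ in $\mathbb R^q$. Hence $Z_J$ is empty or

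$$\dim Z_J\le d+q-(r-k)<q.$$

Its projection to the $\gamma$ coordinates has measure zero. Outside the union of these projections over $J$, every $k$-representation has $D'=D$.

For such a representation, (4) gives $D^{-1}b\in\beta+\operatorname{col}(D^{-1}\Lambda)$. Since $\|b\|_0\le k<r$, A4 gives $b=D\beta$. ∎

**Proof of Lemma S.5.** Let $\tau\mapsto D_\tau$ be a local parametrization of the manifold in Definition 1, with $D_0=D$. Put $L_\tau=\Sigma-D_\tau$ and

$$\Lambda_\tau=L_\tau A\,(A^\top L_\tau A)^{-1/2}.$$

This is smooth near zero because $A^\top LA=I_q$, and $\Lambda_0=\Lambda$.

To check that $\Lambda_\tau\Lambda_\tau^\top=L_\tau$, write $L_\tau=MM^\top$ with $M\in\mathbb R^{p\times q}$. The matrix $N=M^\top A$ is invertible, and $\Lambda_\tau$ is $M$ times the orthogonal matrix $N(N^\top N)^{-1/2}$. On a small ball, A1 and $D_\tau\succ0$ hold by continuity.

Let $K_0$ be the $d$-dimensional tangent space of the manifold at $D$. For a direction $\Delta\in K_0$, with corresponding derivative $\dot\Lambda$, differentiation gives

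$$-\Delta=\dot\Lambda\Lambda^\top+\Lambda\dot\Lambda^\top,\qquad B^\top\dot\Lambda=-B^\top\Delta A.$$

The first identity shows that $K_0\subset K$.

Now $c=\Sigma\beta+\Lambda_\tau\gamma$. Variations of $\gamma$ span $\operatorname{col}\Lambda=\ker B^\top$. Variations of $(\tau,\beta_J)$ give

$$B^\top\dot c=B^\top(D\dot\beta-\Delta A\gamma)=G_\gamma(\Delta,D\dot\beta).$$

By Lemma S.3(b), these span $\mathbb R^r$ for almost every $\gamma$ when $d+|J|\ge r$. The exceptional set does not depend on $\beta$ or $\sigma^2$. Finally, varying $\sigma^2$ changes $v$ and leaves $c$ fixed. ∎

**Proof of Lemma S.6.** Any sequence in $\Theta_\rho$ whose moments converge to $(\Sigma,c)$ is bounded, because

$$\operatorname{tr}(\Lambda'\Lambda'^\top+D')=\|\Lambda'\|^2+\operatorname{tr}D'.$$

Every limit point gives a $k$-representation of $c$. Write $L_i=\Lambda_i\Lambda_i^\top$. By (i), we can make $(L_i,D_i,b_i)$ as close to $(L,D,D\beta)$ as we wish by decreasing $\varepsilon$.

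For small $\varepsilon$, the matrix $L_iA$ is close to $\Lambda$. It therefore has rank $q$ and spans $\operatorname{col}\Lambda_i$. Since $\Lambda_i\eta_i$ is close to $c-D\beta=\Lambda\eta$, we can write $\Lambda_i\eta_i=L_iA\alpha_i$ with $\alpha_i$ close to $\eta$. Also, the support of $b_1$ contains $S$. Thus $b_1,b_2\in E_J$ for some $J\supset S$ of size $k$.

Consider the smooth map

$$\Phi_J(L',D',b,\alpha)=(L'+D',\ b+L'A\alpha).$$

Here $L'$ ranges over the manifold of positive semidefinite matrices of rank $q$, $D'$ is diagonal, and $b\in E_J$. Tangent vectors to that manifold at $L$ satisfy $B^\top\dot LB=0$.

Suppose that $(\dot L,\Delta,\dot b,\dot\alpha)$ lies in the kernel of the derivative at $(L,D,D\beta,\eta)$. Then $\dot L=-\Delta$, so $\Delta\in K$, and

$$\dot b-\Delta A\eta+\Lambda\dot\alpha=0.$$

Multiplying by $B^\top$ and using (ii) gives $\Delta=0$ and $\dot b=0$. It follows that $\dot L=0$ and $\dot\alpha=0$.

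Thus $\Phi_J$ is an immersion at this point, and its restriction to a small neighbourhood has a Lipschitz inverse. Since $\Phi_J(L_i,D_i,b_i,\alpha_i)=\mu(\theta_i)$ and there are finitely many $J$, the lemma follows. ∎

## S.3 Proofs of Theorems

### S.3.1 Proof of Theorem 1

*Part 1.* By (4), a competing model gives a $k$-representation $(D',D'\beta')$ of $c$. For almost every $\gamma$, Lemma S.4(b) gives $D'=D$ and $\beta'=\beta$. The matrix $\Lambda\Lambda^\top=\Sigma-D$ is then determined as well.

*Part 2.* In the Gaussian submodel, $(\Sigma,c,v)$ determines the distribution. Along the family of Lemma S.5, it is therefore enough to match $\Psi$. Fix $j\in S$.

For (a), apply Lemma S.5 with $J=S\setminus\{j\}$. By the implicit function theorem, every sufficiently small change of $\beta_j$ can be offset by a small change of $(\tau,\beta_J,\gamma,\sigma^2)$, leaving $\Psi$ unchanged. The support remains $S$.

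For (b), choose $S'$ of size $s$ with $j\notin S'$, and choose $\gamma_0$ for which Lemma S.5 applies. Let $\Psi_{S'}$ be the restriction of $\Psi$ to $\beta\in E_{S'}$. It is a submersion at $x_0=(0,0,\gamma_0,\sigma^2)$, so its image contains a neighbourhood $O$ of $\Psi(x_0)$.

For all $(\beta_S,\gamma)$ near $(0,\gamma_0)$, we have $\Psi(0,\beta,\gamma,\sigma^2)\in O$. The same distribution therefore arises from a model with $\beta'\in E_{S'}$, and hence with $\beta'_j=0$. Those points at which all entries of $\beta_S$ are nonzero form the required open set. ∎

### S.3.2 Proof of Theorem 2 and Remark 3

*Upper bound.* Suppose that $d\ge1$. Condition (S1) is unchanged by rescaling any pair $(u_j,w_j)$. It therefore defines a closed algebraic subset $V$ of $(\mathbb P^1_{\mathbb C})^p$, with coordinates $[u_j:w_j]$. Each $D'\in\mathcal D(\Sigma)$ gives the point of $V$ with coordinates $[1:D'_{jj}-D_{jj}]$.

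The set $\mathcal D(\Sigma)$ contains a $d$-dimensional manifold. Its projection to some set $H$ of $d$ diagonal coordinates therefore has nonempty interior in $\mathbb R^H$. The projection of $V$ to $(\mathbb P^1_{\mathbb C})^H$ is Zariski closed and contains a nonempty open subset of $\mathbb R^H$. Such a subset is Zariski dense, so the projection is onto.

Choose a point of $V$ with $w_j=0$ at $d-1$ of the coordinates in $H$ and $w_j\ne0$ at the remaining one. Then $0<\|w\|_0\le p-d+1$. Some $u_j$ may vanish at this point, which Lemma S.2 allows. That lemma gives $2r\le p-d+1$, or $d\le2q+1-p$.

*The example.* Let $t_j=j$. For $(a,\omega,z)\in\mathbb R^{2q+1}$ near the base point $a=0$, $\omega_\ell=1$, $z_\ell=1-\ell$, define

$$\Lambda(\omega,z)_{j\ell}=\frac{\sqrt{\omega_\ell}}{t_j-z_\ell},\qquad f(t)=a+\sum_{\ell=1}^q\frac{\omega_\ell}{z_\ell-t}.$$

The base point gives (5).

A nontrivial combination of the columns has entries $h(t_j)/\prod_\ell(t_j-z_\ell)$, where $h$ is a nonzero polynomial of degree less than $q$. It cannot vanish at $q$ coordinates, so A1 holds. If $p\ge2q+1$, the upper bound gives $d=0$ and we are done. Assume from now on that $p\le2q$.

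Direct calculation shows that $L(\omega,z)=\Lambda(\omega,z)\Lambda(\omega,z)^\top$ has entries

$$L(\omega,z)_{ij}=\frac{f(t_i)-f(t_j)}{t_i-t_j}\quad(i\ne j),\qquad L(\omega,z)_{jj}=f'(t_j).\tag{S2}$$

A first-order change of the parameters changes $f$ by

$$\dot f(t)=\dot a+\sum_{\ell=1}^q\left\{\frac{\dot\omega_\ell}{z_\ell-t}-\frac{\omega_\ell\dot z_\ell}{(z_\ell-t)^2}\right\}=\frac{h(t)}{\prod_\ell(t-z_\ell)^2}.$$

By partial fractions, $(\dot a,\dot\omega,\dot z)\mapsto h$ is an isomorphism onto the polynomials of degree at most $2q$. Polynomial interpolation then shows that

$$(a,\omega,z)\mapsto(f(t_1),\dots,f(t_p))$$

is a submersion. Its level set $\mathcal M$ through the base point is a manifold of dimension $2q+1-p$.

By (S2), the matrix $D'=\Sigma-L(\omega,z)$ is diagonal on $\mathcal M$. Near the base point it is positive definite, so it belongs to $\mathcal D(\Sigma)$.

The map $\mathcal M\to\mathcal D(\Sigma)$ is an immersion. Indeed, a tangent vector in its kernel has $\dot f(t_j)=\dot f'(t_j)=0$ for all $j$. Then $h$ has $2p>2q$ zeros counted with multiplicity, so $h=0$.

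Thus $\mathcal D(\Sigma)$ contains a manifold of dimension $2q+1-p$ through $D$. Together with the upper bound, this proves both equality and regularity.

*Remark 3.* Since $\kappa(p,\cdot)$ is decreasing, competitors with at most $q$ confounders are covered by Theorem 1. Fix $q<q'\le\bar q$, and suppose that $\Sigma$ has a decomposition $(\Lambda',D')$ satisfying A1 with $q'$ factors.

The upper bound, applied to that decomposition, shows that all such $D'$ form a semialgebraic set of dimension at most $(2q'+1-p)_+<p-q'-k$. Lemma S.2, applied to each $(\Lambda',D')$ with $D$ as the rival, gives $\operatorname{col}\Lambda'+\operatorname{col}\Lambda=\mathbb R^p$. Each rival and support therefore confines $\gamma$ to an affine space of codimension at least $p-q'-k$. The count in Lemma S.4(b) excludes all of them for almost every $\gamma$. ∎

### S.3.3 Proof of Theorem 3

By Theorem 2 and Lemma S.3(a), both $k+d$ and $k+\dim K$ are less than $r$. Lemmas S.3(b) and S.4, with Fubini's theorem, give the following for almost every $(\beta_S,\gamma)$. If $|S|\le k$, the hypotheses of Lemma S.6 hold. If $|S|>k$, there is no $k$-representation of $c$.

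*Part 1.* Let $\widehat\mu=(\widehat\Sigma,\widehat c)$. Finite fourth moments give $\widehat\mu-(\Sigma,c)=O_p(n^{-1/2})$. Fix $\rho$ larger than the probability limit of $\widehat\rho$.

Suppose that $|S|\le k$. Independence and Bessel's inequality give $v\ge\beta^\top D\beta+\|\eta\|^2$, and hence

$$\|D\beta\|^2+\|\eta\|^2\le(1+\operatorname{tr}\Sigma)\,v.$$

Thus $\theta=(\Lambda,D,D\beta,\eta)$ is feasible with probability tending to one. On that event, the minimizer $\widehat\theta$ satisfies

$$\widehat Q^{1/2}\le\|\widehat\mu-\mu(\theta)\|,\qquad\|\mu(\widehat\theta)-\mu(\theta)\|\le2\|\widehat\mu-\mu(\theta)\|.$$

Lemma S.6 gives $\|\widehat D-D\|+\|\widehat b-D\beta\|=O_p(n^{-1/2})$. Since $D\succ0$, we obtain $\|\widehat\beta-\beta\|=O_p(n^{-1/2})$, and therefore $\mathbb P(\widehat S=S)\to1$. Also $\widehat Q=O_p(n^{-1})$, so the probability of rejection tends to zero.

Suppose that $|S|>k$. The compactness argument at the start of the proof of Lemma S.6 shows that

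$$\inf_{\theta\in\Theta_\rho}\|\mu(\theta)-(\Sigma,c)\|>0.$$

Hence $\widehat Q$ is bounded away from zero with probability tending to one.

*Part 2.* If the claim fails, then along a subsequence there are $(\Lambda_n,D_n)\to(\Lambda,D)$ in $\mathcal C$ at which the risk stays bounded away from zero.

Fix outcome parameters for which the hypotheses of Lemma S.6 hold at the limit $(\Lambda,D)$. These have $\pi$-probability one. Put

$$\theta_n=(\Lambda_n,\ D_n,\ D_n\beta,\ \Lambda_n^\top\beta+\gamma).$$

Then $\mu(\theta_n)\to(\Sigma,c)$. The Gaussian covariances are bounded along the sequence, so $\widehat\mu-\mu(\theta_n)=O_p(n^{-1/2})$ and $\theta_n$ is feasible with probability tending to one.

Applying Lemma S.6 to $\widehat\theta$ and $\theta_n$, as in part 1, gives $\|\widehat\beta-\beta\|=O_p(n^{-1/2})$ along this sequence of models. The integrand defining the risk therefore tends to zero $\pi$-almost everywhere. Dominated convergence gives a contradiction. ∎

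### S.3.4 Proof of Theorem 4

For fixed $n$, the risk of any estimator is continuous in $(\Lambda,D)$, by Scheffé's lemma and dominated convergence. It therefore suffices to treat a neighbourhood $\mathcal N$.

By Theorem 2, the Hilbert pair is regular and $r-d=\kappa(p,q)$. Take the family of Lemma S.5, and shrink its ball so that the family lies in $\mathcal N$.

*Part 1.* Draw $\tau$ uniformly from the ball, independently of the outcome parameters drawn from $\pi$. If $d=0$, set $\tau=0$. The supremum of the risk is at least its average over $\tau$.

We use the following consequence of the local normal form of a submersion. Suppose that a map is a submersion at $x$, and that a measure has a continuous positive density near $x$. Then the image of the measure restricted to any neighbourhood of $x$ dominates a positive multiple of Lebesgue measure near the image of $x$.

Choose supports $S,S'$ of size $k$ and an index $j\in S\setminus S'$. Let $x_0=(0,0,\gamma_0,1)$, with $\gamma_0$ as in Lemma S.5. Since $k\ge r-d$, both $\Psi_S$ and $\Psi_{S'}$ are submersions at $x_0$. The part of the prior with support $S'$ therefore induces a measure on $(c,v)$ that dominates a positive multiple of Lebesgue measure on an open neighbourhood $O$ of $\Psi(x_0)$.

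Choose $x_1$ near $x_0$ in the domain of $\Psi_S$, with $\beta_j\ne0$, such that $\Psi_S$ is a submersion at $x_1$ and $\Psi(x_1)\in O$. On a neighbourhood of $x_1$ we have $|\beta_j|>2\delta_0$ for some $\delta_0>0$.

Consequently, there are a ball $O'\subset O$ and a constant $c_0>0$ such that each of the disjoint events

$$\{\text{support }S'\},\qquad\{\text{support }S,\ |\beta_j|>2\delta_0\}$$

induces a measure on $(c,v)$ that dominates $c_0$ times Lebesgue measure on $O'$.

The law $\mathbb P_y$ of the sample depends only on $y=(c,v)$. On the first event $\beta_j=0$, so $|\widehat\beta_j|>\delta_0$ implies an error greater than $\delta_0$. On the second event, $|\widehat\beta_j|\le\delta_0$ implies such an error. The average risk at radius $\delta_0$ is thus at least

$$c_0\int_{O'}\Big\{\mathbb P_y(|\widehat\beta_j|>\delta_0)+\mathbb P_y(|\widehat\beta_j|\le\delta_0)\Big\}\,dy=c_0\operatorname{vol}(O').$$

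Take $\delta=\min\{\delta_0,\ c_0\operatorname{vol}(O')\}$, which depends on neither $n$ nor the estimator.

*Part 2.* Now $d\ge1$. Take two distinct members $(\Lambda,D)$ and $(\Lambda',D')$ of the family, and suppose that the risk tends to zero at both for every $\delta>0$. Then

$$\int\mathbb E\min(1,\|\widehat\beta-\beta\|)\,d\pi\to0$$

at both pairs. Along a subsequence, $\widehat\beta$ is therefore consistent at both pairs for $\pi$-almost every value of the outcome parameters.

Fix such a value and work under $(\Lambda,D)$. With probability tending to one, $\widehat\beta$ has support $S$. The normal equations then read

$$\{\widehat F(\widehat c-\widehat\Sigma\widehat\beta)\}_S=0,\qquad\widehat F=\widehat\Sigma\widehat B(\widehat B^\top\widehat\Sigma\widehat B)^{-1}\widehat B^\top.$$

The operator norm of $\widehat F$ is at most the condition number of $\widehat\Sigma$, which is $O_p(1)$. Also $\widehat c-\widehat\Sigma\widehat\beta\to\Lambda\gamma$ in probability. Hence $(\widehat F\Lambda\gamma)_S\to0$ in probability.

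The law of $\widehat F$ does not depend on the outcome parameters. The last limit holds for every $S$ of size $k$ and almost every $\gamma$, so $\widehat F\Lambda\to0$. Since $\widehat B^\top\widehat F=\widehat B^\top$, we obtain $\widehat B^\top\Lambda\to0$ in probability.

The same argument under $(\Lambda',D')$ gives $\widehat B^\top\Lambda'\to0$. The law of $\mathbf X$, and hence that of $\widehat B$, is the same under both pairs. By Lemma S.2, the matrix $(\Lambda\ \ \Lambda')$ has rank $p$. Therefore $\widehat B\to0$ in probability, which contradicts $\widehat B^\top\widehat B=I_r$. ∎

### S.3.5 Proof of Theorem 5

*Part 1.* Fix competing supports $J_1,\dots,J_m$ of size $k$. As in Lemma S.4(b), each $D'\ne D$ confines each $\gamma_i$ to an affine space of codimension at least $r-k$. The tuples $(\gamma_1,\dots,\gamma_m)$ compatible with some $D'\ne D$ thus form a set of dimension at most

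$$d+mq-m(r-k)<mq.$$

Outside finitely many such sets, every competitor has $D'=D$. Since $k<r$, A4 then identifies each $\beta_i$.

*Part 2.* Let $S_1,\dots,S_m$ be the given supports. Choose sets $J_1,\dots,J_m$ of size $k$ with $J_1\ne S_1$, and let $K_0$ be the tangent space in the proof of Lemma S.5. We claim that for some $\gamma_1,\dots,\gamma_m$, the map

$$(\Delta,b_1,\dots,b_m)\mapsto\big(G_{\gamma_i}(\Delta,b_i)\big)_{i=1}^m\tag{S3}$$

from $K_0\times E_{J_1}\times\dots\times E_{J_m}$ to $(\mathbb R^r)^m$ is onto. If $k\ge r$, this follows from Lemma S.1.

If $k<r$, we proceed by induction on $i$. Suppose that $K_{i-1}\subset K_0$ has dimension $d-(i-1)(r-k)$, which is at least $r-k$. By Lemma S.3(b), we can choose $\gamma_i$ so that $G_{\gamma_i}$ maps $K_{i-1}\times E_{J_i}$ onto $\mathbb R^r$.

Let $K_i$ be the projection of the kernel of this map to $K_{i-1}$. The projection is injective on the kernel, because $B^\top$ is injective on $E_{J_i}$. Hence $\dim K_i=d-i(r-k)$.

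For $\Delta\in K_{i-1}$, the first $i-1$ components of (S3) can be made zero by choosing $b_1,\dots,b_{i-1}$. We can therefore adjust each component in turn without changing the earlier ones. This proves the claim.

Now use the derivative computed in Lemma S.5, together with the unrestricted covariance of the outcome errors. The model with supports $J_1,\dots,J_m$ maps submersively to $(\operatorname{Cov}(X,Y),\operatorname{Cov}(Y))$ at $\tau=0$, zero effects, and these $\gamma_i$.

It therefore reproduces the distribution of every sufficiently nearby Gaussian model with supports $S_1,\dots,S_m$. Since $S_1\not\subset J_1$, the two models have different effects on the first outcome. ∎
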